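\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{alg}[definition]{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LC}{\mathcal{C}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Which symmetries of log-concave targets give slice sampling a dimension-independent spectral gap?}
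\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For rotationally invariant log-concave targets, polar slice sampling has spectral gap at least $1/2$ in every dimension. We determine how far the symmetry group can be shrunk if the factorization of the density may be adapted to the group, but not to the target. For every compact group $G\subseteq\Or(d)$ whose generic orbits have codimension $k$, we construct a factorization for which ideal slice sampling has spectral gap at least $1/(k+1)$ on all $G$-invariant log-concave targets. Conversely, no factorization guarantees more than $u(k)$ on this class, where $u$ depends on neither $d$ nor $G$ and $u(k)\to0$. A dimension-independent guarantee is therefore possible exactly if $k$ stays bounded. The converse uses the classification of finite simple groups and gives no rate for $u$. On a larger class of invariant targets, which generalizes log-concavity along rays, the value $1/(k+1)$ is exactly optimal for every $G$.
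\end{abstract}

\noindent\textbf{Keywords:} MCMC, slice sampling, spectral gap, cohomogeneity

\noindent\textbf{MSC Classification:} 65C05, 60J22, 52A40, 22E46

\section{Introduction}

Suppose that we want to sample from a probability measure $\pi$ on $\R^d$ and can only evaluate a multiple $\varrho\colon\R^d\to\R_+$ of its Lebesgue density. Slice sampling builds a $\pi$-reversible Markov chain from a factorization $\varrho=\varrho_0\,\varrho_1$. We call any measurable function $\varrho_0\colon\R^d\to(0,\infty)$ a \emph{factor} and always set $\varrho_1:=\varrho/\varrho_0$.

\begin{alg}\label{alg}
From the state $x$, ideal slice sampling with factor $\varrho_0$ moves as follows.
\begin{enumerate}
\item Draw a threshold $t$ uniformly from $(0,\varrho_1(x))$.
\item Draw the new state from the measure $\varrho_0(z)\dd z$, restricted to $\{\varrho_1>t\}$ and normalized.
\end{enumerate}
\end{alg}

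We write $\gap(\varrho_0,\varrho)$ for the spectral gap of this chain. The factor $\varrho_0=1$ gives uniform slice sampling (USS), and $\varrho_0(x)=\norm{x}^{1-d}$ gives the polar slice sampling (PSS) of Roberts and Rosenthal \cite{RR}. Rudolf and Sch\"ar \cite{RS} proved that the gap of PSS is at least $1/2$ in every dimension if $\varrho$ is rotationally invariant, log-concave along rays and sufficiently regular. They ask how their estimate extends to rotationally asymmetric targets. We study this question by replacing the orthogonal group $\Or(d)$ with an arbitrary compact subgroup. The following example shows that the factor has to change along with the group.

\medskip
\textbf{Motivating illustration.}
Let the state be a matrix $x\in\R^{n\times2}$, $n\ge2$, whose rows are independent centered Gaussians with covariance $\operatorname{diag}(1,3)$. This target is invariant under left multiplication by $\Or(n)$. In terms of independent $\chi^2_n$ variables $A$ and $B$, the value of $\log\varrho_1$ at a sample is $-(A+B)/2$ for USS and $(n-\frac12)\log(A+3B)-(A+B)/2$ for PSS. By the delta method both fluctuate on the scale $\sqrt n$, so both samplers have gap $O(1/n)$ by Lemma~\ref{Lem:var} below. Now let $s_1,s_2$ be the singular values of $x$ and take
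\[
\varrho_0(x)=(s_1s_2)^{2-n}(s_1+s_2)^{-1}.
\]
We will see that this factor gives a gap of at least $1/4$ for all $n$, and for every log-concave target with the same symmetry.

\medskip
For a compact group $G\subseteq\Or(d)$, let $\LC(G)$ be the class of $G$-invariant log-concave densities on $\R^d$. The best guarantee that a single factor can give on this class is
\[
\gamma(G):=\sup_{\varrho_0}\ \inf_{\varrho\in\LC(G)}\gap(\varrho_0,\varrho).
\]
The supremum runs over all factors, whether invariant or not. We compare $\gamma(G)$ with the \emph{cohomogeneity}
\[
k(G):=d-\max_{x\in\R^d}\dim Gx,
\]
which is the dimension of the orbit space. It equals $1$ for $\Or(d)$, $3$ in the illustration and $d$ for finite groups. Our main result, Theorems~\ref{Thm:lower} and~\ref{Thm:upper} together, is that there is a function $u\colon\N\to\R_+$ with $u(k)\to0$ such that
\begin{equation}\label{Eq:main}
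\frac{1}{k(G)+1}\le\gamma(G)\le u(k(G))
\end{equation}
for all $d$ and all compact $G\subseteq\Or(d)$. Thus a family of symmetry groups admits a dimension-independent guarantee if and only if its cohomogeneity is bounded. In particular, no family of finite groups in growing dimension does. The lower bound is realized by an explicit factor, the reciprocal of a determinant, which reduces to PSS for $G=\Or(d)$ and to USS for the trivial group.

The closest earlier results are these two extreme cases, namely \cite{RS} and the bound $1/(d+1)$ for USS of Natarovskii, Rudolf and Sprungk \cite{NRS}. Our lower bound rests on the level-set criterion of these two papers. Sch\"ar \cite{S} interpolates between USS and PSS with the radial factors $\norm{x}^{k-d}$. Both \cite{RR} and \cite{S} cover certain asymmetric targets, but only with radial factors. Recently, Rudolf and Sch\"ar \cite{RS2} proved dimension-independent bounds for the implementable Gibbsian version of PSS, again under full rotational invariance. To our knowledge, neither inequality in \eqref{Eq:main} has appeared for general groups.

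The paper is organized as follows. Section~\ref{Sec:pre} collects what we use from \cite{RS}. Section~\ref{Sec:general} derives tools for bounding the gap from both sides. Sections~\ref{Sec:lower} and~\ref{Sec:upper} prove the two inequalities in \eqref{Eq:main}, and Section~\ref{Sec:con} discusses limitations. The group-theoretic case distinction is in the appendix.

\section{Preliminaries}\label{Sec:pre}

Densities have positive finite integral and need not be normalized. We write $\lambda_k$ for the $k$-dimensional Lebesgue measure, $Z$ for a standard Gaussian vector in the Euclidean space at hand, and $c,C$ for positive absolute constants.

Let $X\sim\pi$ and, given $X$, let $T$ be uniform on $(0,\varrho_1(X))$. By \cite[Theorem~3.2]{RS}, the chain of Algorithm~\ref{alg} has the same gap as the chain of its thresholds. The operator of the latter is positive semi-definite and has Dirichlet form $\E\Var(h(T)\mid X)$. Hence $\gap(\varrho_0,\varrho)$ is the largest $\beta$ such that
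\begin{equation}\label{Eq:dual}
\beta\,\Var h(T)\le\E\Var(h(T)\mid X)\qquad\text{for all bounded measurable }h.
\end{equation}
The generalized level-set function is $\ell(t):=\int_{\{\varrho_1>t\}}\varrho_0(x)\dd x$, $t>0$. We need two facts about it.
\begin{enumerate}[(L1)]
\item Two slice samplers with the same $\ell$ have the same gap, even in different dimensions \cite[Theorem~3.5]{RS}.
\item Let $\ell$ be continuous, and strictly decreasing where it is positive. If $s\mapsto\ell(e^{-s})^{1/k}$ is concave where it is positive, then the gap is at least $1/(k+1)$ \cite[Theorem~3.9 and Proposition~A.5]{RS}.
\end{enumerate}

For a compact group $G\subseteq\Or(d)$, we denote its identity component by $G^0$ and its Lie algebra of skew-symmetric matrices by $\mathfrak g$. By the principal orbit theorem \cite[Chapter~IV]{Bredon}, there is a $v\in\R^d$ whose orbit has dimension $d-k(G)$ and whose stabilizer fixes every vector normal to the orbit at $v$. We call such a $v$ \emph{principal}. A \emph{block system} for $G$ is an orthogonal decomposition into non-zero subspaces that $G$ permutes, not necessarily transitively. The group is \emph{primitive} if it has no block system with more than one block.

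\section{Spectral Gap Estimates}

We begin with three tools for general factors and then apply them to invariant targets.

\subsection{General Slice Sampling}\label{Sec:general}

The first tool is a routine consequence of (L1) and (L2). It spares us all regularity assumptions later on.

\begin{lemma}\label{Lem:logconc}
Suppose that $\ell(t)=a\,\lambda_k(\{\eta>t\})$ for all $t>0$, where $a>0$ and $\eta$ is a log-concave density on $\R^k$. Then $\gap(\varrho_0,\varrho)\ge1/(k+1)$.
\end{lemma}
\begin{proof}
After a dilation of $\R^k$ we have $a=1$, so by (L1) it suffices to treat USS for $\eta=e^{-\phi}$. If $\phi$ is finite and strictly convex, then (L2) applies, the concavity condition being the Brunn--Minkowski inequality.

In general we may assume that $\phi$ is lower semi-continuous, and integrability gives $\phi(z)\ge a_1\norm{z}-a_2$ with $a_1>0$. The functions
\[
\phi_n(z):=\inf_y\big(\phi(y)+n\norm{y-z}^2\big)+\norm{z}^2/n
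\]
are finite and strictly convex, converge pointwise to $\phi$, and have a common lower bound of the same form. So $e^{-\phi_n}\to\eta$ in $L_1$. For USS the pair $(X,T)$ is uniform under the graph of the density, so its law converges in total variation. Both sides of \eqref{Eq:dual} are continuous under such convergence, since the right side is the minimum of $\E(h(T)-g(X))^2$ over all $g$ with $|g|\le\sup|h|$.
\end{proof}

The second tool quantifies the familiar observation that one iteration changes $\log\varrho_1$ only by an amount of order one.

\begin{lemma}\label{Lem:var}
We have $1/\gap(\varrho_0,\varrho)\ge1+\Var_\pi(\log\varrho_1)$, where the variance may be infinite.
\end{lemma}
\begin{proof}
The difference $\log\varrho_1(X)-\log T$ is a standard exponential variable independent of $X$. Let $h(t)$ be $\log t$ truncated to $[-n,n]$. Truncation is $1$-Lipschitz, so the right side of \eqref{Eq:dual} is at most $1$. As $n\to\infty$, $\Var h(T)$ increases to $\Var\log T=1+\Var_\pi(\log\varrho_1)$.
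\end{proof}

To handle all factors at once we choose the target at random.

\begin{lemma}\label{Lem:random}
Let $W\subseteq\R^d$ be a $G$-invariant subspace and let $V\colon W\to\R$ be a random $G$-invariant convex function. For $x,y\in W$ set
\begin{align*}
M_0(x,y)&:=\E\,e^{-V(x)-V(y)},\\
M_2(x,y)&:=\inf_{a\in\R}\E\big[e^{-V(x)-V(y)}(V(x)-V(y)-a)^2\big].
\end{align*}
If $M_0$ is integrable over $W\times W$, then
\[
\frac1{\gamma(G)}\ge1+\frac{\iint M_2}{2\iint M_0}.
\]
\end{lemma}
\begin{proof}
Adding $\norm{\cdot}^2/2$ on $W^\perp$ does not change the quotient, so let $W=\R^d$. Fix a factor $\varrho_0$, and let $\sigma^2$ be the supremum of $\Var_\pi(\log\varrho_1)$ over $\LC(G)$. The integral $I:=\int e^{-V}$ satisfies $\E I^2=\iint M_0<\infty$, so $e^{-V}\in\LC(G)$ almost surely. Writing the variance with two independent samples gives
\[
2\sigma^2I^2\ge\iint e^{-V(x)-V(y)}\Big(V(x)-V(y)-\log\frac{\varrho_0(y)}{\varrho_0(x)}\Big)^2\dd x\dd y .
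\]
Taking expectations yields $2\sigma^2\iint M_0\ge\iint M_2$. Now apply Lemma~\ref{Lem:var}.
\end{proof}

The quotient $M_2/M_0$ is the variance of $V(x)-V(y)$ under the law of $V$ reweighted by $e^{-V(x)-V(y)}$. For $V\ge0$ it can be computed as
\begin{equation}\label{Eq:tilt}
\frac{M_2(x,y)}{M_0(x,y)}=\frac{\partial^2}{\partial\varepsilon^2}\Big|_{\varepsilon=0}\log\E\,e^{-(1+\varepsilon)V(x)-(1-\varepsilon)V(y)}.
\end{equation}

\subsection{A Factor for Every Group}\label{Sec:lower}

Up to a constant, the polar factor is the reciprocal of the volume of the orbit through $x$. For other groups this volume need not be log-concave along lines normal to the orbits. For the circle acting on $\C^2$ by scalars, for instance, it is $2\pi\norm{x}$. We use instead the Jacobian of coordinates based on one fixed orbit.

Let $k:=k(G)$ and fix a principal $v$. Let $\Orb:=Gv$ carry its surface measure, which is the counting measure if $\Orb$ is finite. The tangent space of $\Orb$ at $v$ is $\mathfrak gv$, and $E:=(\mathfrak gv)^\perp$ has dimension $k$. Define the closed convex cone
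\[
K:=\{z\in\R^d\colon\langle z,v\rangle\ge\langle z,p\rangle\text{ for all }p\in\Orb\}.
\]
The first-order condition for a maximum shows that $K\subseteq E$. For $z\in E$ define a linear map $A(z)$ on $\mathfrak gv$ by
\begin{equation}\label{Eq:A}
\langle A(z)\xi v,\zeta v\rangle:=\langle\xi z,\zeta v\rangle,\qquad\xi,\zeta\in\mathfrak g,
\end{equation}
and let $J(z):=\det A(z)$, with $J:=1$ if $\mathfrak gv=\{0\}$. Since $v$ is principal, $\Phi(gv,z):=gz$ defines a smooth map $\Phi\colon\Orb\times E\to\R^d$.

These objects are classical. The cone $K$ is the Voronoi cell of $v$ in its orbit, and $J$ is the Jacobian in Weyl's tube formula \cite{Weyl}. Their counterparts in gauge theory are the fundamental modular region and the Faddeev--Popov determinant, see \cite{VZ}.

\begin{lemma}\label{Lem:cone}
The function $J$ is well defined, and it is non-negative and log-concave on $K$. Almost every $x\in\R^d$ equals $\Phi(p,\bar x)$ for exactly one pair $(p,\bar x)\in\Orb\times K$. For measurable $h\ge0$,
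\begin{equation}\label{Eq:int}
\int_{\R^d}h(x)\dd x=\int_\Orb\int_Kh(\Phi(p,z))\,J(z)\dd z\dd p .
\end{equation}
\end{lemma}
\begin{proof}
The right side of \eqref{Eq:A} is symmetric in $\xi$ and $\zeta$, because $\langle z,[\xi,\zeta]v\rangle=0$. It therefore depends only on $\xi v$ and $\zeta v$. So $A(z)$ is well defined, symmetric and linear in $z$. For $z\in K$ the function $s\mapsto\langle z,e^{s\xi}v\rangle$ is maximal at $s=0$, whence
\[
\langle A(z)\xi v,\xi v\rangle=-\langle z,\xi^2v\rangle\ge0 .
\]
The first claim follows, as the determinant is log-concave on positive semi-definite matrices.

The differential of $\Phi$ at $(v,z)$ maps $(\xi v,w)$ to $\xi z+w$. With respect to $\mathfrak gv\oplus E$ it is block triangular, with diagonal blocks $A(z)$ and the identity. By equivariance, the Jacobian of $\Phi$ at any $(p,z)\in\Orb\times K$ is $J(z)$.

We have $g^{-1}x\in K$ if and only if $gv$ maximizes $\langle x,\cdot\rangle$ on $\Orb$. So the preimages of $x$ in $\Orb\times K$ correspond to these maximizers. A maximizer always exists. It is unique wherever the convex function $x\mapsto\max_{p\in\Orb}\langle x,p\rangle$ is differentiable, hence almost everywhere. The area formula now gives \eqref{Eq:int}.
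\end{proof}

By \eqref{Eq:int} we have $J(\bar x)>0$ almost everywhere, which permits the following definition.

\begin{definition}
The \emph{orbital factor} is $q_0(x):=1/J(\bar x)$, with $q_0(x):=1$ on the exceptional null set. Let $\LC_K(G)$ be the class of densities that satisfy $\varrho(x)=\psi(\bar x)$ almost everywhere, for some log-concave $\psi\colon K\to\R_+$.
\end{definition}

Taking $\psi=\varrho|_K$ shows that $\LC(G)\subseteq\LC_K(G)$. On the larger class we can identify the best guarantee exactly.

\begin{theorem}\label{Thm:lower}
Let $G\subseteq\Or(d)$ be compact with cohomogeneity $k$.
\begin{enumerate}[(i)]
\item For all $\varrho\in\LC_K(G)$ we have $\gap(q_0,\varrho)\ge1/(k+1)$.
\item For every factor $\varrho_0$ we have $\inf_{\varrho\in\LC_K(G)}\gap(\varrho_0,\varrho)\le1/(k+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{To (i):} By \eqref{Eq:int},
\[
\ell(t)=\operatorname{vol}(\Orb)\,\lambda_k(\{z\in K\colon J(z)\psi(z)>t\}).
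\]
By Lemma~\ref{Lem:cone}, $J\psi$ extended by zero is a log-concave density on $E\cong\R^k$. So Lemma~\ref{Lem:logconc} applies.

\textbf{To (ii):} Set $U(p,z):=\log\varrho_0(\Phi(p,z))$. Let $P$ be uniform on $\Orb$, and let $Y$ be independent of $P$ with density proportional to $e^{-\norm{y}}$ on $E$. By \eqref{Eq:int}, $K$ contains an open ball $B$ of $E$ on which $J>0$. Translations are continuous with respect to local convergence in measure, so
\[
\int_B\E\min\{1,|U(P,z+\varepsilon Y)-U(P,z)|\}\dd z\to0\qquad\text{as }\varepsilon\to0 .
\]
Hence there are a point $z_0\in B$ and a sequence $\varepsilon\to0$ along which $U(P,z_0+\varepsilon Y)\to U(P,z_0)$ in probability.

Consider the targets $\varrho(x)=\exp(-\norm{\bar x-z_0}/\varepsilon)$. By \eqref{Eq:int}, a sample has the form $\Phi(P,z_0+\varepsilon Y_\varepsilon)$ with $Y_\varepsilon$ independent of $P$. As $J$ is a polynomial, the law of $Y_\varepsilon$ converges to that of $Y$ in total variation. Let $Y'_\varepsilon$ be an independent copy of $Y_\varepsilon$. Conditioning on $P$ shows that $2\Var_\pi(\log\varrho_1)$ is at least
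\[
\E\big(\norm{Y_\varepsilon}-\norm{Y'_\varepsilon}+U(P,z_0+\varepsilon Y_\varepsilon)-U(P,z_0+\varepsilon Y'_\varepsilon)\big)^2 .
\]
By Fatou's lemma, the limit inferior of this expression is at least $2\Var\norm{Y}=2k$. Lemma~\ref{Lem:var} finishes the proof.
\end{proof}

\begin{remark}
For $G=\Or(d)$ and $\norm{v}=1$, the cone $K$ is a ray and $J(rv)=r^{d-1}$. Then $q_0$ is the polar factor, and $\LC_K(G)$ consists of the rotationally invariant densities that are log-concave along rays. So (i) contains \cite[Theorem~3.13]{RS} without its regularity assumptions, and by (ii) no factor improves the constant $1/2$ on this class.

For general $G$, the second step of Algorithm~\ref{alg} draws $z$ uniformly from the $k$-dimensional convex set $\{J\psi>t\}$, draws $g$ from the Haar measure of $G$, and returns $gz$.
\end{remark}

\begin{example}\label{Ex:matrix}
Let $G=\Or(n)$ act on $\R^{n\times m}$, $n\ge m$, from the left, and let $v$ be $I_m$ padded with zero rows. Then $E$ and $K$ consist of the padded symmetric and positive semi-definite matrices, $k=m(m+1)/2$, and $\bar x$ is the padded matrix $(x^\top x)^{1/2}$. Evaluating \eqref{Eq:A} at diagonal matrices gives
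\[
q_0(x)=\prod_is_i^{m-n}\prod_{i<j}\frac{2}{s_i+s_j},
\]
where the $s_i$ are the singular values of $x$. For $m=2$ this is twice the factor from the introduction. We claim that
\[
\frac1{k+1}\le\gamma(G)\le\frac5{k+5},
\]
and that Gaussian targets suffice for the upper bound.

Let $\nu:=2n+m$ and $V(x):=\tr(\Theta x^\top x)/2$, where $\Theta$ is a standard $m\times m$ Wishart matrix with $\nu$ degrees of freedom. Then $M_0(x,y)=\det(I_m+x^\top x+y^\top y)^{-\nu/2}$. Under this density, the column span of the stacked matrix $(I_m;x;y)$ is a uniformly distributed $m$-plane in $\R^\nu$. Let $\Pi$ be the orthogonal projection onto it and $D:=\operatorname{diag}(0_m,I_n,-I_n)$. By \eqref{Eq:tilt}, $M_2/M_0=\frac\nu2\tr(\Pi D\Pi D)$.

The map $S\mapsto\E\,\Pi S\Pi$ on symmetric matrices is $\Or(\nu)$-equivariant, has trace $k$, and multiplies $I_\nu$ by $m/\nu$. By Schur's lemma it multiplies traceless matrices by
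\[
\frac{k-m/\nu}{\nu(\nu+1)/2-1}\ge\frac{2k}{\nu(\nu+2)}.
\]
Since $\tr D^2=2n$, Lemma~\ref{Lem:random} gives $1/\gamma(G)\ge1+nk/(\nu+2)\ge1+k/5$.
\end{example}

\subsection{Groups of Large Cohomogeneity}\label{Sec:upper}

The targets in the proof of Theorem~\ref{Thm:lower}(ii) concentrate near one orbit, and in general they are not log-concave on $\R^d$. The class $\LC(G)$ is much more rigid. Still, it is too large for any single factor once the cohomogeneity grows.

\begin{theorem}\label{Thm:upper}
There is a function $u\colon\N\to\R_+$ with $\lim_{k\to\infty}u(k)=0$ such that $\gamma(G)\le u(k(G))$ for all $d\in\N$ and all compact $G\subseteq\Or(d)$.
\end{theorem}

We give three conditions that force $\gamma(G)$ to be small, and then show that large cohomogeneity implies one of them. The first condition is that the orbits are thin. For a non-zero invariant subspace $W$ and $x,w\in W$ let
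\[
h(x,w):=\max_{g\in G}|\langle gx,w\rangle|,\qquad\omega(G,W):=\sup_{x\in W,\ \norm{x}=1}\E\,h(x,Z).
\]
The random target below is a soft, invariant variant of Nazarov's random polytopes \cite{Nazarov}.

\begin{proposition}\label{Prop:thin}
We have $\gamma(G)\le C\,\omega(G,W)^2/\dim W$.
\end{proposition}
\begin{proof}
Write $n:=\dim W$ and $\omega:=\omega(G,W)\ge\sqrt{2/\pi}$. As $\gamma(G)\le1$, we may assume that $n\ge400$ and $\omega\le\sqrt n/8$. Let $\delta:=10^{-3}$. For $p\ge1$ let $\kappa\ge c\sqrt p$ be the $L_p$-norm of a standard normal variable. Choose $p=C\omega^2$ with $C$ so large that $2\omega\le\delta\kappa$ and $2^{1/p}\le1+\delta$.

Let $(s_i,w_i)$ be a Poisson process on $(0,\infty)\times W$ whose intensity is the product of $(4\pi s^3)^{-1/2}\dd s$ and the standard Gaussian measure. Set
\[
V(x):=\sum_is_i\,h(x,w_i)^{2p}.
\]
This function is convex and invariant. It is almost surely finite because $\E\norm{Z}^p<\infty$. With $a:=h(x,Z)^p$ and $b:=h(y,Z)^p$, Campbell's formula gives
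\[
\E\,e^{-\alpha V(x)-\beta V(y)}=\exp\big(-\E\sqrt{\alpha a^2+\beta b^2}\big),\qquad\alpha,\beta>0 .
\]
So $M_0=e^{-B}$ with $B(x,y):=\E\sqrt{a^2+b^2}$, and by \eqref{Eq:tilt},
\begin{equation}\label{Eq:thin1}
\frac{M_2}{M_0}=\frac14\,\E\frac{(a^2-b^2)^2}{(a^2+b^2)^{3/2}}\ge\frac B4-\E\min\{a,b\}.
\end{equation}

If $F\ge0$ is $L$-Lipschitz, then the $L_p$-norm of $F(Z)$ is at most $2\E F(Z)+L\kappa$. This follows from the Gaussian isoperimetric inequality, since the median is at most twice the mean. We apply it to $h(x,\cdot)$ and $h(y,\cdot)$, and also use $h(x,w)\ge|\langle x,w\rangle|$. With $\mu:=\max\{\norm{x},\norm{y}\}$ we obtain
\begin{equation}\label{Eq:thin2}
\kappa\mu\le B^{1/p}\le(1+\delta)^2\kappa\mu .
\end{equation}
In particular, $M_0$ is integrable.

Call the pair $(x,y)$ \emph{far} if $h(x,y)\le\norm{x}\norm{y}/2$. For such a pair, $(h(x,\cdot)+h(y,\cdot))/2$ has Lipschitz constant at most $\sqrt3\mu/2$ and mean at most $\omega\mu$. Hence $\E\min\{a,b\}\le(0.9\,\kappa\mu)^p\le B/8$, and \eqref{Eq:thin1} gives $M_2\ge Be^{-B}/8$.

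The function $B$ is homogeneous of degree $p$. For every measurable cone $Q\subseteq W\times W$ we therefore have
\[
\int_QBe^{-B}=\frac{2n}p\int_Qe^{-B},\qquad\int_Qe^{-B}=\Gamma\Big(1+\frac{2n}p\Big)\lambda_{2n}(Q\cap\{B\le1\}).
\]
Two independent uniform directions fail to be far with probability at most
\[
\mathbb P(\norm{Z}<\sqrt n/2)+\sup_{\norm{x}=1}\mathbb P(h(x,Z)>\sqrt n/4)\le2e^{-n/128}.
\]
By \eqref{Eq:thin2}, the pairs that are not far thus carry at most a fraction $2(1+\delta)^{4n}e^{-n/128}\le1/2$ of $\iint M_0$. Lemma~\ref{Lem:random} yields $1/\gamma(G)\ge n/(16p)$.
\end{proof}

From now on $G\subseteq\Or(d)$ stands for a sequence of groups, and we suppress the index. Limits and the word `bounded' refer to this sequence. The remaining two conditions rely on maps that are almost affine near a typical point.

\begin{lemma}\label{Lem:flat}
Fix $m,n_1,\dots,n_m\in\N$. Suppose that there are smooth maps $f=(f_1,\dots,f_m)\colon\R^d\to\R^{n_1}\times\dots\times\R^{n_m}$ such that
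\begin{enumerate}[(i)]
\item each $\norm{f_l}$ is $G$-invariant;
\item $f(Z)$ converges in distribution to a standard Gaussian vector $(Y_1,\dots,Y_m)$;
\item $\norm{Df(Z)}$ is bounded in probability and, for every $r>0$,
\[
\Delta_r(Z):=\sup_{0<\norm{w}\le r}\frac{\norm{f(Z+w)-f(Z)-Df(Z)w}}{\norm{w}^2}\to0\quad\text{in probability}.
\]
\end{enumerate}
Then $\liminf1/\gamma(G)\ge cm$.
\end{lemma}
\begin{proof}
For $\theta\in\{0,1\}^m$ let $\Psi_\theta(y):=\sum_l\theta_l(\norm{y_l}-\sqrt{n_l})_+$. This function is non-negative, convex and $\sqrt m$-Lipschitz, and it vanishes at $0$. Let $V_\theta$ be the greatest convex minorant of $\norm{\cdot}^2/2+\Psi_\theta\circ f$. It is $G$-invariant, and $F_\theta:=V_\theta-\norm{\cdot}^2/2$ is non-negative.

We first show that $F_\theta(Z)=\Psi_\theta(f(Z))$ with probability tending to one. Given $R>0$, choose $r$ such that $\sqrt mR(1+s)\le s^2/2$ for all $s\ge r$. Let $x$ satisfy $\norm{f(x)}\le R$, $\norm{Df(x)}\le R$ and $\Delta_r(x)\le1/(2\sqrt m)$. Let $\sigma$ be a subgradient of $\Psi_\theta$ at $f(x)$. Then, for all $w$,
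\[
\Psi_\theta(f(x+w))\ge\Psi_\theta(f(x))+\langle\sigma,Df(x)w\rangle-\norm{w}^2/2 .
\]
Indeed, for $\norm{w}\le r$ this follows from convexity and the bound on $\Delta_r(x)$, and for $\norm{w}>r$ the right side is non-positive. So $\norm{\cdot}^2/2+\Psi_\theta\circ f$ has an affine minorant that touches it at $x$, and hence it agrees with $V_\theta$ at $x$. As $R$ is arbitrary, the claim follows.

Now apply Lemma~\ref{Lem:random} to $V_\theta$ with $\theta$ uniformly distributed. Both $M_0$ and $M_2$ equal $e^{-(\norm{x}^2+\norm{y}^2)/2}$ times a fixed bounded continuous function of the non-negative numbers $F_\theta(x)$ and $F_\theta(y)$, $\theta\in\{0,1\}^m$. In the limit we may therefore replace these numbers by $\sum_l\theta_l\xi_l$ and $\sum_l\theta_l\xi_l'$, where $\xi_l:=(\norm{Y_l}-\sqrt{n_l})_+$ and $\xi'$ is an independent copy of $\xi$. The $\theta_l$ then stay independent under the reweighting, and we obtain
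\[
\frac{\iint M_2}{\iint M_0}\to\sum_{l=1}^m\frac{\E\big[(\xi_l-\xi'_l)^2/(1+e^{\xi_l+\xi_l'})\big]}{\E\big[1+e^{-\xi_l-\xi_l'}\big]} .
\]
By Lemma~\ref{Lem:chi}, every summand is at least an absolute constant.
\end{proof}

\begin{proposition}\label{Prop:blocks}
If $G$ has a block system with $p\to\infty$ blocks, then $\gamma(G)\to0$.
\end{proposition}
\begin{proof}
Fix $m$, and let $\varphi=(\varphi_1,\dots,\varphi_m)$ with each $\varphi_l$ smooth, non-zero and supported in $(l,l+1)$. Let $x_i$ be the component of $x$ in the $i$-th block, and let $d_i$ be the dimension of that block. The map
\[
S(x):=\sum_{i=1}^p\varphi\big(\norm{x_i}-\sqrt{d_i}\big)
\]
is $G$-invariant. At $x=Z$ its summands are independent and uniformly bounded. By Lemma~\ref{Lem:chi} and the linear independence of $1,\varphi_1,\dots,\varphi_m$, the covariance matrix $\Sigma$ of $S(Z)$ is at least $c_m\,p\,I_m$, where $c_m>0$ depends only on $\varphi$.

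Let $f:=\Sigma^{-1/2}(S-\E S(Z))$. By Lindeberg's theorem $f(Z)$ is asymptotically standard Gaussian. The derivative of $f$ is uniformly bounded. The Hessians of its components are block diagonal, with operator norm $O(p^{-1/2})$. So Lemma~\ref{Lem:flat} applies with $n_l=1$, and $m$ was arbitrary.
\end{proof}

The third condition is algebraic.

\begin{definition}
A sequence of compact groups $N\subseteq\Or(W)$ is \emph{rich} if
\begin{enumerate}[(R1)]
\item the least dimension $D$ of a non-trivial representation of $N$ tends to infinity;
\item for each $j$, the space of invariant polynomials of degree $j$ has bounded dimension;
\item for each $m$ there is a $j$ such that eventually there are $m$ algebraically independent invariant polynomials of degree at most $j$.
\end{enumerate}
\end{definition}

We exploit (R1) through eigenvalue multiplicities, as Gowers does for quasirandom groups \cite{Gowers}. We also use the fourth moment theorem of Nualart--Peccati and Peccati--Tudor \cite[Theorems~5.2.7 and~6.2.3]{NP}. It says that a fixed number of orthonormal multiple Wiener--It\^o integrals of fixed orders converge jointly to a standard Gaussian vector, provided that each kernel $\tau$, of order $j$ say, has self-contractions $\tau\otimes_s\tau\to0$ for $0<s<j$.

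\begin{proposition}\label{Prop:rich}
If the restriction of $G$ to an invariant subspace $W$ normalizes a rich group $N\subseteq\Or(W)$, then $\gamma(G)\to0$.
\end{proposition}
\begin{proof}
Every subsequence satisfies the hypothesis, so it suffices to prove the claim along some subsequence. Let $P_j$ be the space of symmetric $N$-invariant tensors in $W^{\otimes j}$ that are orthogonal to all tensor products of two $N$-invariant tensors of positive order. It is $G$-invariant. By induction on $j$, the tensors in $P_1,\dots,P_j$, viewed as polynomials, generate all $N$-invariant polynomials of degree at most $j$. By (R2) and a diagonal argument we may assume that every $\dim P_j$ is eventually constant. By (R3) infinitely many of these constants are positive. Fix $m$ such orders $j_1,\dots,j_m$.

Let $\tau\in P_j$ be a unit tensor and $0<s<j$. View $\tau$ as an $N$-equivariant map $\tau_s\colon W^{\otimes s}\to W^{\otimes(j-s)}$. The image of an invariant tensor is invariant and orthogonal to all invariant tensors, so it is zero. Thus every eigenspace of $\tau_s^*\tau_s$ with non-zero eigenvalue is a non-trivial representation of $N$, and has dimension at least $D$. Since $\tr\tau_s^*\tau_s=1$, all eigenvalues are at most $1/D$. Therefore
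\begin{equation}\label{Eq:contr}
\norm{\tau\otimes_s\tau}^2=\tr(\tau_s^*\tau_s)^2\le1/D .
\end{equation}

Let $H_j$ be the $j$-th Hermite tensor on $W$ and $f_\tau(x):=\langle\tau,H_j(x)\rangle/\sqrt{j!}$, extended to $\R^d$ by orthogonal projection. Let $f_l$ be the vector of the $f_\tau$, with $\tau$ running through an orthonormal basis of $P_{j_l}$. We check the conditions of Lemma~\ref{Lem:flat}.

\textbf{To (i):} The group $G$ acts orthogonally on $P_{j_l}$, and $H_j(gx)=g^{\otimes j}H_j(x)$.

\textbf{To (ii):} This follows from \eqref{Eq:contr} and the fourth moment theorem.

\textbf{To (iii):} We have $\E\norm{Df_\tau(Z)}^2=j$. For $2\le q\le j$, view $D^qf_\tau(Z)$ as a matrix $M$ with one row index and $q-1$ column indices. By Taylor's formula it suffices to show that the operator norm of $M$ tends to zero in probability. Its fourth power is at most $\tr(MM^\top)^2$.

The tensor $D^qf_\tau$ is a fixed multiple of the partial contraction of $\tau$ with $H_{j-q}$. By Wick's formula, $\E\tr(MM^\top)^2$ is therefore a fixed linear combination of complete contractions of four copies of $\tau$, in which no copy is contracted with itself. The trace already links the four copies in a cycle. So the first two copies share $s$ indices with $0<s<j$, and by \eqref{Eq:contr} their contraction has norm at most $D^{-1/2}$. The contraction of the other two has norm at most $1$. The Cauchy--Schwarz inequality gives $\E\tr(MM^\top)^2=O(D^{-1/2})$.

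Hence $\liminf1/\gamma(G)\ge cm$ for every $m$.
\end{proof}

With Lemma~\ref{Lem:structure} from the appendix we can now finish the argument.

\begin{proof}[Proof of Theorem~\ref{Thm:upper}]
Suppose that there is a sequence with $k(G)\to\infty$ and $\gamma(G)$ bounded away from zero. We pass to subsequences freely. Choose a block system $\R^d=V_1\oplus\dots\oplus V_p$ with as many blocks as possible. By Proposition~\ref{Prop:blocks} we may assume that $p$ is constant. We may also assume that each $\dim V_i$ is either bounded or tends to infinity, and in the latter case we call $V_i$ \emph{large}.

Let $H_i\subseteq\Or(V_i)$ be the group induced by the stabilizer of $V_i$ in $G$. It is primitive, since a splitting of $V_i$ could be carried to all its $G$-translates and would give more blocks. Apply Lemma~\ref{Lem:structure} to a large block $V_i$, and let $W$ be the sum of its translates.

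In case (a), splitting $\langle gx,Z\rangle$ according to pairs of blocks gives $\omega(G,W)\le p^2\omega(H_i,V_i)$. Then $\gamma(G)\to0$ by Proposition~\ref{Prop:thin}. In case (b), we carry the rich group to the translates of $V_i$ and take the direct product. It is normalized by the restriction of $G$ to $W$. It is rich, because its ring of invariants is the tensor product of those of its boundedly many factors. Then $\gamma(G)\to0$ by Proposition~\ref{Prop:rich}.

So every large block is in case (c). Let $\mathfrak n_i$ be the Lie algebra of its classical normal subgroup. Restriction to $V_j$ maps $\mathfrak g$ onto the Lie algebra $\mathfrak h_j$ of $H_j$, for every $j$. Hence for each large $V_i$ some simple ideal $\mathfrak n$ of $\mathfrak g$ is mapped onto $\mathfrak n_i$. It is unique, because distinct simple ideals commute. The image of $\mathfrak n$ in any $\mathfrak h_j$ is zero or a simple ideal whose dimension tends to infinity. In the second case $V_j$ is large and the image is $\mathfrak n_j$, since otherwise it would lie in the commutant of $\mathfrak n_j$, which has bounded dimension.

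Grouping the large blocks by their ideals gives $\R^d=W_0\oplus W_1\oplus\dots\oplus W_r$, where $r\le p$ and $\dim W_0$ is bounded. For each $s\ge1$, the group $G$ contains one of $\mathrm{SO}(a)$, $\mathrm{SU}(a)$, $\mathrm{Sp}(a)$, acting on $W_s\cong\F^{a\times b}$ from the left and trivially on the other summands. Here $\F\in\{\R,\C,\mathbb H\}$, $a\to\infty$ and $b$ is bounded. For $a>b$ the orbits of this action are the fibers of $x\mapsto x^*x$, so its cohomogeneity is at most $4b^2$. Thus $k(G)$ is bounded, a contradiction.
\end{proof}

\section{Concluding Remarks}\label{Sec:con}

On invariant log-concave targets, a factor adapted to the symmetry group can keep the gap of ideal slice sampling bounded below if and only if the dimension of the orbit space stays bounded. The theorem of \cite{RS} is the case of a one-dimensional orbit space. The negative part concerns factors that serve a whole symmetry class. Some restriction of this kind is needed, since $\varrho_0=\varrho$ gives independent samples from any single positive target.

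Our proof gives no rate for $u$, and it depends on the classification of finite simple groups. Explicit upper bounds are available in special cases. Theorem~\ref{Thm:lower} gives $\gamma(G)=1/(d+1)$ for the trivial group, Example~\ref{Ex:matrix} determines $\gamma(G)$ up to a factor of five, and Proposition~\ref{Prop:thin} gives $\gamma(G)\le C\log(2|G|)/d$ for finite groups. We do not claim that $1/k(G)$ is the order of $\gamma(G)$ for every group.

Hybrid slice samplers with reversible, positive semi-definite on-slice kernels have no larger gap than their ideal counterparts \cite{PRSW}, so all our upper bounds apply to them. The lower bound is for the ideal sampler only. It would be interesting to transfer it to a Gibbsian scheme that alternates between the orbit and the cone, as \cite{RS2} does for $G=\Or(d)$.

\appendix
\section{Auxiliary Results}

\begin{lemma}\label{Lem:chi}
Let $R>0$. For $Z$ in $\R^n$, the density of $\norm{Z}-\sqrt n$ is bounded below on $[0,R]$ by a positive number that does not depend on $n$.
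\end{lemma}
\begin{proof}
Let $g_n$ be the density of $\norm{Z}$. By Stirling's formula $g_n(\sqrt n)\to\pi^{-1/2}$. For $r\ge\sqrt n$ we have $(\log g_n)'(r)=(n-1)/r-r\ge-1-2(r-\sqrt n)$.
\end{proof}

We call $\mathrm{SO}(a)$, $\mathrm{SU}(a)$ and $\mathrm{Sp}(a)$ the \emph{classical groups}. Let $U$ be the natural complex module of one of them. We call both $U$ and $U^*$ \emph{natural}, and we call the non-trivial irreducible constituents of $(U\oplus U^*)^{\otimes2}$ \emph{quadratic}. The \emph{standard} module of the alternating group $A_n$ is the non-trivial constituent of its permutation module. The following facts are known.

\begin{proposition}\label{Prop:facts}\leavevmode
\begin{enumerate}[(i)]
\item Let $n=\dim U$ be large. Quadratic modules have dimension at least $n^2/3$. Every other non-trivial irreducible module of the Lie algebra is natural or has dimension at least $cn^3$.
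\item Let $L$ be a finite quasisimple group with a faithful irreducible complex representation of degree $e$, and let $\Sigma$ be its simple quotient. Then $|\Aut L|\le|\Sigma|^2$. Moreover $\log|\Sigma|\le C\sqrt e\log e$, unless $L=A_{e+1}$ and the representation is the standard one.
\item In a finite group, the generalized Fitting subgroup contains its own centralizer. It is the central product of the Fitting subgroup and the components, that is, the subnormal quasisimple subgroups.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from Weyl's dimension formula, compare \cite[Theorem~5.1]{Luebeck}. Part (ii) uses the classification. The group $\Aut L$ embeds in $\Aut\Sigma$, and $\Sigma$ is generated by two elements. A simple group of Lie type of rank $r$ over $\F_q$ has order at most $q^{Cr^2}$, and $e\ge q^{cr}$ by \cite{LS}. For $\Sigma=A_n$ with $n\ge12$, the representation is standard or $e\ge n(n-3)/4$, see \cite[Lemma~15]{GLLM}. For (iii) see \cite[Section~31]{Aschbacher}.
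\end{proof}

\begin{lemma}\label{Lem:examples}
Let $N\subseteq\Or(W)$, where $W$ is a sum of boundedly many copies of a real irreducible module $W_0$. Then $N$ is rich in each of the following cases.
\begin{enumerate}[(i)]
\item $N=A_n$ with $n\to\infty$, and $W_0$ is standard.
\item $N$ is the image of a classical group whose rank tends to infinity, and $W_0\otimes\C$ has a quadratic constituent.
\item $N$ is the image of a product of two classical groups whose ranks tend to infinity, and $W_0\otimes\C$ contains a tensor product of natural modules of the two.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (R1) follows from Proposition~\ref{Prop:facts}. In case (i), condition (R2) holds because $A_n$ has boundedly many orbits on $j$-tuples, and the power sums of degrees $2,\dots,m+1$ give (R3).

In cases (ii) and (iii), condition (R2) follows from the first fundamental theorem of invariant theory. For large rank it says that the invariant tensors of a given order are spanned by pairings of the indices \cite[Section~5.3]{GW}.

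For (R3), note that $W_0$ is a space of matrices on which $N$ acts by left and right multiplication with unitary matrices. In case (iii) it consists of all real, complex or quaternionic matrices of a given size. In case (ii) it consists of
\begin{itemize}
\item the real skew-symmetric or traceless symmetric matrices for $\mathrm{SO}$,
\item the complex symmetric, skew-symmetric or traceless Hermitian matrices for $\mathrm{SU}$,
\item the quaternionic skew-Hermitian or traceless Hermitian matrices for $\mathrm{Sp}$.
\end{itemize}
Eventually each of these spaces contains all block diagonal matrices with blocks $t_1x_0,\dots,t_mx_0,0$, where $t\in\R^m$ and $x_0$ is either $\operatorname{diag}(1,-1)$ or the rotation by a right angle. On these matrices the invariants $\tr(xx^*)^l$, $l=1,\dots,m$, equal $2\sum_it_i^{2l}$. So they are algebraically independent.
\end{proof}

The pattern of the last proof, Clifford theory followed by a size estimate, is that of Collins \cite{Collins}, Green \cite{Green} and Gorodski, Lange, Lytchak and Mendes \cite{GLLM}.

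\begin{lemma}\label{Lem:structure}
Let $H\subseteq\Or(V)$ be a sequence of primitive compact groups with $d:=\dim V\to\infty$. Along a subsequence, one of the following holds.
\begin{enumerate}[(a)]
\item $\omega(H,V)^2=o(d)$.
\item $H$ normalizes a rich subgroup of $\Or(V)$.
\item $H$ has a normal subgroup $\mathrm{SO}(a)$, $\mathrm{SU}(a)$ or $\mathrm{Sp}(a)$ that acts on $V\cong\F^{a\times b}$ from the left, where $\F=\R$, $\C$ or $\mathbb H$, respectively, and $b$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
We assume that (b) holds along no subsequence.

\textbf{Normal subgroups.} Let $N$ be a closed normal subgroup of $H$. Its isotypic components form a block system, so there is only one. In particular, every irreducible $N$-constituent of $V\otimes\C$ is faithful. Moreover $V\cong\F^{a\times b}$, where $N$ spans the algebra $\F^{a\times a}$ acting from the left and has commutant $\F^{b\times b}$ acting from the right. The group $H$ normalizes both algebras, and hence the product of their classical groups. By Lemma~\ref{Lem:examples}(iii), $\min\{a,b\}$ must be bounded. So for every sequence of closed normal subgroups,
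\begin{equation}\label{Eq:dich}
a\to\infty\quad\text{implies that $b$ is bounded.}
\end{equation}

\textbf{Coverings.} Call a subset of $\Or(V)$ \emph{small} if it can be covered by $e^{o(d)}$ operator norm balls of radius $O(d^{-1/2})$. The product of two small sets is small. If $H$ is small, then the union bound for Gaussian maxima gives (a).

Let $S:=[H^0,H^0]$. It is a semisimple normal subgroup, with $t$ simple factors say. An irreducible $S$-constituent of $V\otimes\C$ is a tensor product of $t$ non-trivial modules, so $t\le\log_2d$. The elements of $H$ that induce inner automorphisms of $S$ form a subgroup of index at most $6^tt!$.

Every element of $S$ is conjugate to some $e^\xi$ with $\xi$ in the fundamental alcove, where all roots have modulus at most $2\pi$. The weights of an irreducible module are connected by root steps and sum to zero, so $\xi$ has operator norm at most $2\pi d$. The exponential map is $1$-Lipschitz on skew-symmetric matrices. Hence $S$ is covered by $d^{O(\dim S)}$ balls of radius $d^{-1/2}$.

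We distinguish two cases according to the number $a$ that belongs to $S$.

\textbf{Case 1: $a\to\infty$.} By \eqref{Eq:dich}, the centralizer $S'$ of $S$ in $\Or(V)$ lies in the unit ball of a space of bounded dimension, so it is small. The group $H$ is covered by $6^tt!$ cosets of $SS'$. If all simple factors of $S$ have dimension at most $d^{0.9}$, then $H$ is therefore small.

Otherwise let $N$ be the product of the simple factors of dimension greater than $d^{0.9}$. It is normal in $H$. Its factors are of classical type, with natural modules of dimension at least $d^{0.45}$. By \eqref{Eq:dich}, $V$ is a sum of boundedly many copies of one irreducible $N$-module. Its complex constituents have dimension at most $d$, so Proposition~\ref{Prop:facts}(i) leaves three possibilities: one factor with a natural module, one factor with a quadratic module, or two factors with a product of natural modules. The last two would give (b) by Lemma~\ref{Lem:examples}. The first is (c).

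\textbf{Case 2: $a$ is bounded.} Then $\dim S$ is bounded. Let $A$ be a maximal closed abelian normal subgroup of $H$ that contains the connected center of $H^0$. It spans $\R$ or $\C$. So $A$ lies in a circle group, and its centralizer has index at most two in $H$. In particular $A$ commutes with $S$.

Let $B$ be the centralizer of $SA$ in $H$. Then $B$ is normal, $SB$ has bounded index in $H$, and $B^0\subseteq A$, so that $B/A$ is finite. Thus $H$ is small if $\log|B/A|=o(d)$. By the maximality of $A$, every abelian normal subgroup of $H$ that lies in $B$ is contained in $A$.

Let $Q/A$ be the Fitting subgroup of $B/A$. Then $Q$ is nilpotent and normal in $H$, and its center is $A$. If $Q$ had class $r\ge3$, the $(r-1)$-th term of its lower central series would be abelian and normal in $H$ but not central, which is impossible. So all commutators in $Q$ are central. A faithful irreducible character $\chi$ of $Q$ therefore vanishes outside $A$. Taking $\chi$ from $V\otimes\C$, the orthogonality relations give $|Q/A|=\chi(1)^2\le d^2$. As $Q/A$ is generated by at most $\log_2|Q/A|$ elements, we get $\log|\Aut(Q/A)|=O(\log^2d)$.

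Let $L_1,\dots,L_s$ be the commutator subgroups of the preimages in $B$ of the components of $B/A$. Since $A$ is central in $B$, they are finite by Schur's theorem, they are quasisimple, and they commute pairwise. Their product is normal in $H$. An irreducible constituent of $V\otimes\C$ for this product is a tensor product of faithful irreducible representations of the $L_i$. Their degrees satisfy $e_i\ge2$ and $\prod_ie_i\le d$, so $s\le\log_2d$. Let $\Sigma_i$ be the simple quotient of $L_i$. The automorphism group of the $i$-th component embeds in $\Aut\Sigma_i$, so Proposition~\ref{Prop:facts}(iii) gives
\[
|B/A|\le|Q/A|\cdot|\Aut(Q/A)|\cdot s!\,\prod_{i=1}^s|\Sigma_i|^2 .
\]
By Proposition~\ref{Prop:facts}(ii) we obtain $\log|B/A|=O(d^{2/3}\log^2d)$, and hence (a), unless some $L_i$ is an alternating group in its standard representation with $e_i>d^{2/3}$.

Suppose that there is such an $L_i$. No other $L_j$ is isomorphic to it, since we would have $e_j\ge e_i$ and thus $e_ie_j>d$. So $L_i$ is normal in $H$. Then \eqref{Eq:dich} and Lemma~\ref{Lem:examples}(i) give (b), which we have excluded.
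\end{proof}

\end{document}
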